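# Second-order nonsmooth analysis of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of the eigenvalues of a real symmetric matrix has the form $f\circ\lambda$ with $f$ permutation-invariant, and Lewis computed its limiting subdifferential from that of $f$. This paper solves the corresponding second-order problem. I determine every blow-up of the graph of $\partial(f\circ\lambda)$ from blow-ups of the graph of $\partial f$ and limits of divided differences. Exact formulae follow for the strict graphical derivative of $\partial(f\circ\lambda)$, with $f$ arbitrary, and for Mordukhovich's second-order subdifferential, whenever the graph of $\partial f$ is locally closed. The divided differences cannot be omitted. When the graph of $\partial f$ is a finite union of polyhedra, the formulae involve no limits. As examples I compute the second-order subdifferential of the $k$th largest eigenvalue, and give a pointwise necessary and sufficient condition for strong regularity of semidefinite complementarity problems with $C^1$ data.

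**Key words.** eigenvalue optimization – generalized Hessian – coderivative – strict graphical derivative – metric regularity – semidefinite complementarity

## 1. Introduction

First-order analysis locates the solutions of a variational problem, and second-order analysis decides how they respond to perturbation. For functions of eigenvalues the first task is settled. Let $\lambda(X)$ list the eigenvalues of a matrix $X$ in the space $S(n)$ of real symmetric matrices, let $f:\mathbf R^n\to[-\infty,+\infty]$ be permutation-invariant, and put $F=f\circ\lambda$. Lewis [11, Cor. 6] proved that the limiting subdifferentials satisfy
$$
\operatorname{gph}\partial F=\{(U(\operatorname{Diag}x)U^T,\;U(\operatorname{Diag}y)U^T): U\text{ orthogonal},\ y\in\partial f(x)\}. \tag{1}
$$
A shorter proof appears in [6], and an abstract version in [1].

The second task rests on two derivatives of the multifunction $\partial F$. Mordukhovich's second-order subdifferential $\partial^2F$ [16] characterizes metric regularity and, under prox-regularity, tilt stability [18]. The strict graphical derivative $D_*\partial F$ governs Robinson's strong regularity [10, 19]. This paper computes both.

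Earlier work covers special cases. Lewis and Sendov [12] found the Hessian when $f$ is twice differentiable. Partly smooth functions at nondegenerate subgradients are covered by [2, 13]. At degenerate points, $\partial^2F$ has been calculated for individual functions, notably for the semidefinite cone by Ding, Sun and Ye [5] and, in the singular value setting, for the nuclear norm [14]. Generalized Jacobians of Lipschitz spectral operators are described in [4] under additional hypotheses. The recent results on second subderivatives [3, 15] concern expansions about a fixed point, whereas both derivatives studied here involve a moving base point.

Regard a point $(x,y)$ of $\operatorname{gph}\partial f$ as a configuration of $n$ points $z_i=(x_i,y_i)$ in the plane, and magnify the graph about a moving centre. Some of the $n$ points stay together in clusters. The others separate along limiting directions $\theta_{ij}$, whose slopes are limits of the divided differences $(y_i-y_j)/(x_i-x_j)$. Meanwhile the graph converges to a set $\Sigma$.

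Theorem 1 shows that the magnified matrix graph then converges too. In the limit, the entries joining different clusters are arbitrary multiples of the directions $\theta_{ij}$, and the remaining blocks form a commuting pair with joint spectrum in $\Sigma$. Every blow-up arises in this way, up to rotation and translation. The main result (Theorem 2) reads off $\partial^2F$ and $D_*\partial F$ from this description. No convexity, continuity or differentiability is assumed, although the formula for $\partial^2F$ needs $\operatorname{gph}\partial f$ to be locally closed.

One might hope to get these formulae from (1) by the calculus of smooth images. But the parametrization in (1) loses rank exactly where two points $z_i$ coincide, and information really is lost there. In §5 I exhibit two convex functions with the same second-order subdifferential at a point, whose eigenvalue functions have different ones. I also show that metric regularity can pass from $\partial f$ to $\partial F$ only under an extra condition, and I find that condition.

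For general $f$ the formulae retain limits, taken in the vector graph alone. Section 6 removes them for polyhedral graphs, and the last two sections give closed forms. For instance, let $M:S(n)\to S(n)$ be linear. The complementarity problem
$$
X\succeq0,\qquad M(X)-Q\succeq0,\qquad X(M(X)-Q)=0
$$
has a unique solution for every $Q$, depending Lipschitz continuously on $Q$, exactly when for each nonzero $H$ the product $H\,M(H)$ has an eigenvalue outside $(-\infty,0]$. This is the semidefinite counterpart of the sign-reversal characterization of P-matrices.

## 2. Blow-ups and second-order subdifferentials

Terminology follows [20]. Let $C$ be a subset of a Euclidean space $E$, and let $z\in C$. A vector $v$ is a *regular normal* at $z$ if $\langle v,p-z\rangle\le o(\|p-z\|)$ for $p\in C$. The *normal cone* $N_C(z)$ consists of the limits of regular normals at points of $C$ approaching $z$. The *paratingent cone* $\Theta_C(z)$ consists of the limits of $(p^r-q^r)/t_r$, where $p^r,q^r\to z$ in $C$ and $t_r\downarrow0$. The polar of a set $\Sigma$ is
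$$\Sigma^-=\{v:\langle v,u\rangle\le0\text{ for all }u\in\Sigma\}.$$

For a function $f$ and a subgradient $y\in\partial f(x)$, define
$$
\begin{aligned}
\partial^2f(x|y)(h)&=\{w:(w,-h)\in N_{\operatorname{gph}\partial f}(x,y)\},\\
D_*\partial f(x|y)(h)&=\{w:(h,w)\in\Theta_{\operatorname{gph}\partial f}(x,y)\}.
\end{aligned}
$$
The graph of $\partial f$ is closed if $f$ is lower semicontinuous and convex, or continuous relative to a closed domain.

A *blow-up* of $C$ at $z$ is a nonempty Painlevé–Kuratowski limit
$$\Sigma=\lim_r\,(C-c^r)/t_r,$$
where the *centres* $c^r\in E$ approach $z$ and the *scales* $t_r>0$ approach zero. Any sequence of sets meeting a fixed ball has a subsequence with a nonempty limit [20, Thm 4.18]. Both cones can be recovered from blow-ups.

**Lemma 1 (Cones from blow-ups).**

(i) *The cone $\Theta_C(z)$ is the union of the sets $\Sigma-\Sigma$ over all blow-ups $\Sigma$ at $z$.*

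(ii) *If $C$ is locally closed at $z$ and a blow-up $\Sigma$ contains $0$, then $\Sigma^-\subset N_C(z)$.*

(iii) *Given $v\in N_C(z)$, there are points $c^r\to z$ in $C$ and numbers $s_r>0$ such that $v\in\Sigma^-$ for every blow-up $\Sigma$ taken along a subsequence of these centres with scales $t_r\le s_r$.*

*Proof.* Differences of points of a blow-up are clearly paratingent. Conversely, given $(p^r-q^r)/t_r\to v$, use the centres $q^r$ and pass to a subsequence. This proves (i).

For (ii), take $v\in\Sigma^-$. For large $r$ there is a nearest point $c^r+t_ru^r$ of $C$ to $c^r+t_rv$, and $v-u^r$ is a regular normal there. Since $0\in\Sigma$, we have $\|v-u^r\|\le\|v\|+o(1)$. Any cluster point $u$ of $(u^r)$ lies in $\Sigma$, so it satisfies both $\|v-u\|\le\|v\|$ and $\langle v,u\rangle\le0$. Hence $u=0$, and $v\in N_C(z)$.

For (iii), let $v^r\to v$ be regular normals at points $c^r\to z$. Choose $s_r$ so that $\langle v^r,p-c^r\rangle\le\|p-c^r\|/r$ for all $p\in C$ within distance $rs_r$ of $c^r$. Divide by $t_r$ and take limits. □

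Consider a multifunction $\Phi$ and a point at which its graph is locally closed. The modulus of metric regularity, $\operatorname{reg}\Phi$, is the least $\kappa$ such that $\|h\|\le\kappa\|w\|$ whenever $(w,-h)$ is normal to the graph [20, Thm 9.43]. The multifunction is *strongly regular* if $\Phi^{-1}$ has a single-valued Lipschitz localization defined on a full neighbourhood.

By compactness, an inequality $\|h\|\le\kappa\|w\|$ holds for all paratingent pairs $(h,w)$, for some $\kappa$, exactly when $\Phi^{-1}$ is locally single-valued and Lipschitz on its domain. Strong regularity is therefore this inequality together with metric regularity. The following criteria are standard; part (ii) is a form of Kummer's inverse function theorem [10].

**Proposition 1 (Stability criteria).** *Let $y\in\partial F(x)$, let $M:E\to E$ be $C^1$, and consider $M+\partial F$ at $(x,M(x)+y)$.*

(i) *If $\operatorname{gph}\partial F$ is locally closed at $(x,y)$, metric regularity holds exactly when $h=0$ is the only solution of $0\in M'(x)^*h+\partial^2F(x|y)(h)$.*

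(ii) *If $F$ is proper, lower semicontinuous and convex, strong regularity holds exactly when $h=0$ is the only solution of $0\in M'(x)h+D_*\partial F(x|y)(h)$.*

*Proof.* The diffeomorphism $(x,y)\mapsto(x,M(x)+y)$ carries one graph to the other. This gives (i), and shows that the condition in (ii) makes the inverse locally single-valued and Lipschitz on its domain, and conversely. In the convex case the graph is homeomorphic to $E$ [20, Thm 12.15], so invariance of domain shows that this domain is a neighbourhood. □

## 3. Commuting matrices

It costs nothing to replace pairs of matrices by $d$-tuples. A *configuration* is a list $z=(z_1,\dots,z_n)$ of points of $\mathbf R^d$. I regard an element of $S(n)^d$ as a symmetric matrix with entries in $\mathbf R^d$, with the Frobenius inner product. Thus $\operatorname{Diag}z\in S(n)^d$, and the diagonal $\operatorname{diag}Z$ of a tuple $Z$ is a configuration. The orthogonal group $O(n)$ acts by $U\cdot Z=UZU^T$.

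For an equivalence relation $\sim$ on $\{1,\dots,n\}$, let $O(n)_\sim$ be the group of orthogonal matrices with $U_{ij}=0$ whenever $i\not\sim j$. Let $P(n)_\sim$ be its subgroup of permutation matrices. The *block-diagonal part* of $Z$ retains the entries with $i\sim j$. For the relation $z_i=z_j$ I write $O(n)_z$; this is the stabilizer of $\operatorname{Diag}z$.

Throughout this section $\Gamma$ is a permutation-invariant set of configurations, $z\in\Gamma$, and
$$\Lambda=O(n)\cdot\operatorname{Diag}\Gamma .$$
A quadratic form $q$ on $\mathbf R^d$ extends to configurations and to tuples by summing over entries. The first lemma is the argument of Hoffman and Wielandt [9].

**Lemma 2 (Matching).** *For configurations $p,c$ and a matrix $U\in O(n)_\sim$, the number $q(U\cdot\operatorname{Diag}p-\operatorname{Diag}c)$ is a convex combination of the numbers $q(Pp-c)$ with $P\in P(n)_\sim$. Consequently, for any $c$, each $Z\in\Lambda$ can be written*
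$$
Z=U\cdot\operatorname{Diag}p,\quad\text{with } U\in O(n),\ p\in\Gamma,\ \|p-c\|\le\|Z-\operatorname{Diag}c\|. \tag{2}
$$

*Proof.* Multiplying on the right by $U$ preserves $q$, and
$$
\big((U\cdot\operatorname{Diag}p-\operatorname{Diag}c)\,U\big)_{ij}=U_{ij}(p_j-c_i). \tag{3}
$$
So the number in question is $\sum_{ij}U_{ij}^2\,q(p_j-c_i)$. Apply Birkhoff's theorem to each block of the doubly stochastic matrix $(U_{ij}^2)$. For (2), take $q=|\cdot|^2$ and the relation with a single class, and use the invariance of $\Gamma$. □

By (2) and compactness of $O(n)$, if $\Gamma$ is locally closed at $z$ then $\Lambda$ is locally closed at $\operatorname{Diag}z$.

The next definition collects the vector data I need. Recording the directions in which colliding points separate is familiar from compactifications of configuration spaces [7], and limits of divided differences appear for the semidefinite cone in [5].

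**Definition 1.** A *profile* of $\Gamma$ at $z$ is a triple $(\sim,\theta,\Sigma)$ obtained from centres $c^r\to z$ and scales $t_r\to0$ such that

- $c^r_i=c^r_j$ whenever $i\sim j$;
- $|c^r_i-c^r_j|/t_r\to\infty$ and $(c^r_i-c^r_j)/|c^r_i-c^r_j|\to\theta_{ij}$ whenever $i\not\sim j$;
- $(\Gamma-c^r)/t_r\to\Sigma\ne\emptyset$.

The set $\Sigma$ is invariant under $P(n)_\sim$, and $\theta_{ij}=-\theta_{ji}$ depends only on the classes of $i$ and $j$. If $z_i\ne z_j$, then $i\not\sim j$ and $\theta_{ij}$ is parallel to $z_i-z_j$. Associate with the profile the subspace
$$
L_\theta=\{Z\in S(n)^d:\ Z_{ij}=0\text{ if }i\sim j,\ \ Z_{ij}\in\mathbf R\theta_{ij}\text{ if }i\not\sim j\}.
$$

**Lemma 3 (Extracting profiles).** *Let $z^r\to z$ in $\Gamma$.*

(i) *Given scales $t_r\to0$, along some subsequence there are centres $c^r=z^r+O(t_r)$ defining a profile.*

(ii) *Given $s_r>0$, along some subsequence the centres $z^r$ themselves define a profile, with scales $t_r\le s_r$ and with $0\in\Sigma$.*

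*Proof.* Pass to a subsequence along which each ratio $|z^r_i-z^r_j|/t_r$ either is bounded or tends to infinity. Boundedness is an equivalence relation $\sim$. Let $c^r_i$ be the average of $z^r_j$ over the class of $i$. A further subsequence makes the directions and the sets converge, proving (i).

For (ii), choose $t_r\le\min\{s_r,1/r\}$ so that $rt_r$ is smaller than every nonzero distance $|z^r_i-z^r_j|$. The same construction then gives $c^r=z^r$ for large $r$. □

**Theorem 1 (Blow-up transfer).** *For any profile $(\sim,\theta,\Sigma)$ of $\Gamma$ at $z$, with centres $c^r$ and scales $t_r$,*
$$
(\Lambda-\operatorname{Diag}c^r)/t_r\ \longrightarrow\ L_\theta+O(n)_\sim\cdot\operatorname{Diag}\Sigma. \tag{4}
$$
*Conversely, every blow-up of $\Lambda$ at $\operatorname{Diag}z$ is a translate of the image of such a set under a matrix in $O(n)_z$.*

*Proof.* Write $C_r=\operatorname{Diag}c^r$. I first show that every point on the right of (4) is a limit of points on the left.

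Take $\sigma\in\Sigma$, $V\in O(n)_\sim$ and $Z\in L_\theta$. Write $Z_{ij}=m_{ij}\theta_{ij}$ for $i\not\sim j$, and note that $m_{ji}=-m_{ij}$. Define skew-symmetric matrices $\Omega_r$ with zero block-diagonal part by
$$(\Omega_r)_{ij}=-t_rm_{ij}/|c^r_i-c^r_j|\qquad(i\not\sim j).$$
Then $\Omega_r\to0$, and the commutators satisfy $[\Omega_r,C_r]/t_r\to Z$. Hence
$$
\frac{e^{\Omega_r}\cdot C_r-C_r}{t_r}=\int_0^1e^{s\Omega_r}\cdot\frac{[\Omega_r,C_r]}{t_r}\,ds\ \longrightarrow\ Z.
$$
This identity avoids any comparison between the gaps separating different clusters, which may have very different sizes.

Choose $\sigma^r\to\sigma$ with $c^r+t_r\sigma^r\in\Gamma$. Since $V$ fixes $C_r$, the point
$$Z_r=e^{\Omega_r}\cdot(C_r+t_rV\cdot\operatorname{Diag}\sigma^r)$$
lies in $\Lambda$, and $(Z_r-C_r)/t_r\to Z+V\cdot\operatorname{Diag}\sigma$.

For the reverse inclusion, suppose that along a subsequence $Z_r\in\Lambda$ and $(Z_r-C_r)/t_r\to Z$. By (2), write $Z_r=U_r\cdot\operatorname{Diag}p^r$ with $p^r\in\Gamma$ and $p^r-c^r=O(t_r)$. We may assume that $U_r\to V$ and $(p^r-c^r)/t_r\to\sigma\in\Sigma$. Identity (3) gives
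$$
(ZV)_{ij}=\lim_r\,(U_r)_{ij}\,(p^r_j-c^r_i)/t_r .
$$
If $i\sim j$, the limit is $V_{ij}\sigma_j$. If $i\not\sim j$, the vectors $(p^r_j-c^r_i)/t_r$ have length tending to infinity and direction tending to $-\theta_{ij}$. In that case $V_{ij}=0$, and the limit is a multiple of $\theta_{ij}$.

Thus $V\in O(n)_\sim$ and $ZV=V\operatorname{Diag}\sigma+R$, where $R$ has zero block-diagonal part and $R_{ij}\in\mathbf R\theta_{ij}$ elsewhere. The matrix $RV^T$ has the same two properties, because $\theta_{ij}$ depends only on classes. It equals $Z-V\cdot\operatorname{Diag}\sigma$, so it is symmetric and belongs to $L_\theta$. This proves (4).

Finally, consider any blow-up of $\Lambda$ at $\operatorname{Diag}z$, with scales $t_r$. As it is nonempty, its centres lie within $O(t_r)$ of points $Z_r\in\Lambda$. By (2), $Z_r=U_r\cdot\operatorname{Diag}z^r$ with $z^r\to z$ in $\Gamma$. Along a subsequence, $U_r$ converges to some $U\in O(n)_z$, and Lemma 3(i) supplies a profile with centres $c^r$. The original centres differ from $U_r\cdot\operatorname{Diag}c^r$ by $O(t_r)$. Since $U_r\cdot\Lambda=\Lambda$, the claim follows from (4) after passing to one more subsequence. □

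## 4. The main result

Now take $d=2$ and $\Gamma=\operatorname{gph}\partial f$, so that $\Lambda=\operatorname{gph}\partial F$ by (1). Given $Y\in\partial F(X)$, fix $z=(x,y)\in\Gamma$ for which the set
$$
O(n)^{X,Y}=\{U\in O(n):U\cdot\operatorname{Diag}z=(X,Y)\}
$$
is nonempty. For a matrix $H$, write $H^U=U^THU$.

**Theorem 2 (Second-order subdifferentials).** *Let $f:\mathbf R^n\to[-\infty,+\infty]$ be permutation-invariant, $F=f\circ\lambda$, and $H,W\in S(n)$.*

(a) *Suppose $\Gamma$ is locally closed at $z$. Then $W\in\partial^2F(X|Y)(H)$ if and only if there are a matrix $U\in O(n)^{X,Y}$ and a profile $(\sim,\theta,\Sigma)$ of $\Gamma$ at $z$, with $0\in\Sigma$, such that*
$$
(H^U_{ij},W^U_{ij})\in\mathbf R\theta_{ij}\qquad\text{whenever }i\not\sim j, \tag{5}
$$
$$
\big(\operatorname{diag}(V\cdot W^U),\,-\operatorname{diag}(V\cdot H^U)\big)\in\Sigma^-\qquad\text{for all }V\in O(n)_\sim. \tag{6}
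$$

(b) *With no further assumption, $W\in D_*\partial F(X|Y)(H)$ if and only if there are a matrix $U\in O(n)^{X,Y}$ and a profile $(\sim,\theta,\Sigma)$ of $\Gamma$ at $z$ such that (5) holds and the block-diagonal part of $(H^U,W^U)$ equals*
$$
V\cdot\operatorname{Diag}\sigma-V'\cdot\operatorname{Diag}\sigma'\qquad\text{for some }V,V'\in O(n)_\sim\text{ and }\sigma,\sigma'\in\Sigma. \tag{7}
$$

*Proof.* By orthogonal invariance we may assume $(X,Y)=\operatorname{Diag}z$, so that $O(n)^{X,Y}=O(n)_z$. Part (b) is Lemma 1(i) combined with Theorem 1.

For (a), note that $(W^U,-H^U)$ is orthogonal to $L_\theta$ exactly when (5) holds. It is polar to $O(n)_\sim\cdot\operatorname{Diag}\Sigma$ exactly when (6) holds. Since $0\in\Sigma$, the two conditions together say that it is polar to the blow-up (4). Sufficiency now follows from Lemma 1(ii).

Conversely, suppose $(W,-H)\in N_\Lambda(\operatorname{Diag}z)$, and take points $Z_r\in\Lambda$ and numbers $s_r$ from Lemma 1(iii). By (2), along a subsequence, $Z_r=U_r\cdot\operatorname{Diag}z^r$ with $z^r\to z$ in $\Gamma$ and $U_r\to U\in O(n)_z$. Lemma 3(ii) gives a profile with centres $z^r$, scales $t_r\le s_r$ and $0\in\Sigma$. By Theorem 1,
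$$(\Lambda-Z_r)/t_r\to U\cdot(L_\theta+O(n)_\sim\cdot\operatorname{Diag}\Sigma).$$
The pair $(W,-H)$ is polar to this set, which gives (5) and (6). □

*Note 1.* Only the permutation-invariance of $\Gamma$ was used. The same formulae therefore give the coderivative and strict graphical derivative of the matrix version of any permutation-equivariant multifunction, such as a proximal map. The coderivative formula again requires a locally closed graph.

Theorem 2 and Proposition 1 together give exact stability criteria for $M+\partial F$, in which the smooth map $M$ need have no symmetry.

## 5. Quadratic inequalities and regularity

Moduli of regularity and of monotonicity are expressed by quadratic inequalities between $H$ and $W$. Keep the notation of §4. Let $\Delta$ be the set of all limits of unit vectors
$$(z^r_i-z^r_j)/|z^r_i-z^r_j|,\qquad\text{where } z^r\to z\text{ in }\Gamma .$$
Every direction $\theta_{ij}$ of a profile belongs to $\Delta$, because its centres lie within $O(t_r)$ of $\Gamma$.

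**Theorem 3 (Quadratic inequalities).** *Let $q$ be an indefinite quadratic form on $\mathbf R^2$.*

(a) *Suppose $\Gamma$ is locally closed at $z$. Then $q\ge0$ on the graph of $\partial^2F(X|Y)$ if and only if $q\ge0$ both on the graph of $\partial^2f(x|y)$ and on $\Delta$.*

(b) *We have $q\ge0$ on the graph of $D_*\partial F(X|Y)$ if and only if $q\ge0$ on the graph of $D_*\partial f(x|y)$ and $q(z_i-z_j)\ge0$ for all $i,j$. In this case $q\ge0$ on $\Delta$.*

*Proof.* Assume $(X,Y)=\operatorname{Diag}z$.

(a) Suppose the vector conditions hold, and take a pair satisfying (5) and (6). The entries with $i\not\sim j$ contribute nonnegatively to $q$. Let $Z$ be the block-diagonal part, and write $q=\ell_1^2-\ell_2^2$ for linear forms $\ell_1,\ell_2$. Choose $V\in O(n)_\sim$ diagonalizing the symmetric matrix $\ell_2(Z)$. The off-diagonal entries of $V\cdot Z$ then contribute only to $\ell_1^2$, so
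$$q(Z)=q(V\cdot Z)\ge q(\operatorname{diag}(V\cdot Z)).$$
By (6) and Lemma 1(ii), $\operatorname{diag}(V\cdot Z)$ lies in the graph of $\partial^2f(x|y)$. Hence $q(Z)\ge0$.

Conversely, let $w\in\partial^2f(x|y)(h)$. Lemmas 1(iii) and 3(ii) give a profile with $0\in\Sigma$ and $(w,-h)\in\Sigma^-$. This cone is convex and $P(n)_\sim$-invariant, so by Birkhoff's theorem $\operatorname{Diag}(h,w)$ satisfies (6). It also satisfies (5), so $q(h,w)\ge0$.

By Lemma 3(ii), each element of $\Delta$ is some $\theta_{ij}$ in a profile with $0\in\Sigma$. The pair whose only nonzero entries are $\theta_{ij}$, in positions $(i,j)$ and $(j,i)$, satisfies (5) and (6). Hence $q(\theta_{ij})\ge0$.

(b) The vector conditions are necessary: restrict to diagonal matrices, and use a profile with constant centre $z$.

Suppose they hold, and consider $\theta\in\Delta$ arising from indices $i,j$. If $z_i\ne z_j$, then $q(\theta)\ge0$ by assumption. If $z_i=z_j$, interchanging $z^r_i$ and $z^r_j$ gives a second sequence in $\Gamma$ approaching $z$. Normalizing the difference of the two sequences gives a paratingent vector whose only nonzero entries are $\pm\theta$. Again $q(\theta)\ge0$.

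It remains to treat the block-diagonal part (7). By Lemma 2, its $q$-value is a convex combination of the numbers $q(P\sigma-\sigma')$ with $P\in P(n)_\sim$. Each vector $P\sigma-\sigma'$ lies in $\Sigma-\Sigma\subset\Theta_\Gamma(z)$, so these numbers are nonnegative. □

**Corollary 1 (Regularity).** *If $\Gamma$ is locally closed at $z$, then*
$$
\operatorname{reg}\partial F(X|Y)=\max\Big\{\operatorname{reg}\partial f(x|y),\ \sup_{(a,b)\in\Delta}\frac{|a|}{|b|}\Big\}.
$$
*Furthermore, $\partial F$ is strongly regular at $(X,Y)$ if and only if $\partial f$ is strongly regular at $(x,y)$ and $x_i=x_j$ whenever $y_i=y_j$.*

*Proof.* Apply Theorem 3 to $q(a,b)=\kappa^2b^2-a^2$, and use the criteria stated before Proposition 1. □

The next two examples show that the directions $\theta_{ij}$ cannot be omitted. Both use the identity $\partial^2f(x|\nabla f(x))(h)=\partial\langle h,\nabla f\rangle(x)$, valid when $\nabla f$ is locally Lipschitz [20, 9.24].

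**Example 1 ($\partial^2f$ does not determine $\partial^2F$).** Let $n=2$, $e=(1,-1)/\sqrt2$ and $f_m(x)=\varphi_m(|\langle e,x\rangle|)$, where for $r>0$
$$
\varphi_1'(r)=2r+r^2\sin(1/r),\qquad \varphi_2'(r)=2r+\tfrac1{\sqrt2}\,r\sin\log r .
$$
Both functions are convex, and both $\varphi_m''$ have cluster set $[1,3]$ at zero. Therefore
$$\partial^2f_1(0|0)(h)=\partial^2f_2(0|0)(h)=[1,3]\,\langle e,h\rangle e .$$

On the plane of traceless matrices, $F_m=\varphi_m(\|\cdot\|)$. Its Hessian has radial eigenvalue $\varphi_m''(r)$ and tangential eigenvalue $\varphi_m'(r)/r$. Fix a traceless $H\ne0$.

For $m=1$ the tangential eigenvalue tends to $2$, and the Hessian at zero is twice the identity on this plane. So every $W\in\partial^2F_1(0|0)(H)$ has the form $2H+s\langle E,H\rangle E$ with $\|E\|=1$. In particular, $W-2H$ is orthogonal to $H$ only if it vanishes.

For $m=2$, take $r\to0$ with $(\sin\log r,\cos\log r)=(-1,2)/\sqrt5$. The two eigenvalues are then $2\pm1/\sqrt{10}$. Approaching zero along a ray at angle $\pi/4$ to $H$ gives $W\in\partial^2F_2(0|0)(H)$ with $W-2H$ nonzero and orthogonal to $H$.

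**Example 2 (Metric regularity need not transfer).** Let $n=3$, and let $(r,\psi)$ be polar coordinates of the projection of $x$ onto the plane $\sum x_i=0$. Choose them so that the lines $x_i=x_j$ are given by $\psi\in(\pi/3)\mathbf Z$. The function
$$f(x)=(x_1+x_2+x_3)^2+r^2\cos3\psi$$
is permutation-invariant. In the plane its Hessian is bounded and, for $r>0$, has determinant $-14\cos^23\psi-9\sin^23\psi\le-9$.

The planar gradient is positively homogeneous, with argument
$$\psi-\arg(2\cos3\psi+3i\sin3\psi).$$
It winds twice around the origin, so it is onto. Hence, for a nonzero planar $h$, zero is neither a limit of Hessians applied to $h$ nor in the closed set of regular subgradients of $\langle h,\nabla f\rangle$ at $r=0$. It follows that $\partial f$ is metrically regular at $(0,0)$.

As $\psi$ runs from $0$ to $\pi/3$, the displayed argument runs from $0$ to $-2\pi/3$, and so passes through $-\pi/3$. There is therefore a ray of points with distinct coordinates at which two coordinates of the gradient coincide. Thus $(1,0)\in\Delta$, and $\partial F$ is not metrically regular at $(0,0)$.

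## 6. Polyhedral graphs

Suppose now that $\Gamma$ is a finite union of convex polyhedra. This holds for convex piecewise linear-quadratic $f$ [20, 12.30], and for nonconvex examples such as the order statistics. Profiles then have a lexicographic description, in the spirit of [17].

A *flag* at $z$ is a finite list $v=(v^1,\dots,v^m)$ of configurations, possibly empty, such that
$$
c(\varepsilon)=z+\varepsilon v^1+\dots+\varepsilon^mv^m\in\Gamma\qquad\text{for all small }\varepsilon>0 .
$$
Put $v^0=z$. Declare $i\sim j$ if $v^l_i=v^l_j$ for all $l$. Otherwise let $\theta_{ij}$ be the direction of the first nonzero difference $v^l_i-v^l_j$. Define
$$
\Gamma_v=\{u:c(\varepsilon)+\varepsilon^{m+1}u\in\Gamma\text{ for all small }\varepsilon>0\}.
$$
This is a finite union of polyhedral cones. It is obtained by keeping the polyhedra that contain $c(\varepsilon)$ and, within them, the linear parts of the constraints active at $c(\varepsilon)$.

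**Theorem 4 (Flags).** *If $\Gamma$ is a finite union of convex polyhedra, both parts of Theorem 2 hold with the profiles replaced by the triples $(\sim,\theta,\Gamma_v)$ of the flags at $z$.*

*Proof.* Each such triple is a profile, with centres $c(\varepsilon)$ and scales $\varepsilon^{m+1}$, and $0\in\Gamma_v$.

Conversely, take any profile. Along a subsequence we can write
$$
c^r=z+s^r_1v^1+\dots+s^r_mv^m+t_rw^r,\qquad 1\gg s^r_1\gg\dots\gg s^r_m\gg t_r,\qquad w^r\to w.
$$
To see this, start with the remainder $c^r-z$. While the remainder is not $O(t_r)$, pass to a subsequence on which it dominates $t_r$ and its direction converges, and split off its component in the limiting direction. Successive directions are orthogonal, so the process stops.

All the vectors obtained are constant on the classes of $\sim$, since the centres are. If $v^l_i=v^l_j$ for all $l$, then $c^r_i-c^r_j=O(t_r)$, so $i\sim j$. Hence the list $v$ defines the same relation and the same directions as the profile.

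Let $\ell$ be an affine constraint function with linear part $\ell'$. For bounded $u$ and large $r$, the sign of $\ell(c^r+t_ru)$ is that of the first nonzero term of
$$\ell(z),\ \ell'(v^1),\ \dots,\ \ell'(v^m),\ \ell'(w^r+u).$$
Since $\Sigma$ is nonempty, it follows that $v$ is a flag and $\Sigma=\Gamma_v-w$.

The translation cancels in (7), because $O(n)_\sim$ fixes $\operatorname{Diag}w$. If $0\in\Sigma$, then $(v,w)$ is a flag with the same relation and directions, and $\Gamma_{(v,w)}$ agrees with $\Sigma$ near zero. Thus $\Sigma^-\subset(\Gamma_{(v,w)})^-$, which deals with (6). □

*Note 2.* Suppose each polyhedron is the product of a set of $x$'s and a set of $y$'s, as happens for convex polyhedral $f$. Then $\Gamma_v^-$ is a product $K_1\times K_2$ of convex $P(n)_\sim$-invariant cones. By Schur's theorem on diagonals, (6) says just that the eigenvalues of the diagonal blocks of $W^U$ form a vector in $K_1$, and those of $-H^U$ a vector in $K_2$. These are conditions of the kind studied in [11, §7].

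## 7. Trace functions and the semidefinite cone

Let $f(x)=\sum g(x_i)$, where $g$ is proper, lower semicontinuous, convex and piecewise linear-quadratic. Then $\Gamma=\gamma^n$, where $\gamma=\operatorname{gph}\partial g$ is a polygonal curve. Two edge directions $u,v$ leave each point of $\gamma$, and they are parallel unless the point is a corner. The resulting functions $F$ include the indicators of the semidefinite cone and of the interval $0\preceq X\preceq I$, and the trace norm on $S(n)$.

**Theorem 5 (Trace functions).** *For such $f$, choose a basis in which $(X,Y)=\operatorname{Diag}z$. Then $W\in D_*\partial F(X|Y)(H)$ if and only if*
$$
(H_{ij},W_{ij})\in\mathbf R(z_i-z_j)\qquad\text{whenever }z_i\ne z_j \tag{8}
$$
*and the following holds for each class $I$ of equal points $z_i$, with edge directions $u,v$.*

- *If $u$ and $v$ are parallel, every entry of the $I\times I$ block of $(H,W)$ lies in $\mathbf Ru$.*
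- *Otherwise, when this block is written as $Au-Bv$ with real symmetric matrices $A$ and $B$, all eigenvalues of $AB$ are real and nonnegative.*

*Proof.* **Reduction to blocks.** Let $\mathcal K_I$ be the cone of commuting pairs of order $|I|$ whose joint eigenvalues lie in $\mathbf R_+u\cup\mathbf R_+v$. I claim that $(H,W)$ is paratingent exactly when (8) holds and each diagonal block lies in $\operatorname{cl}(\mathcal K_I-\mathcal K_I)$.

These conditions are invariant under $O(n)_z$, and (8) follows from (5). A profile of $\gamma^n$ restricts to a profile of $\gamma^I$. So Theorem 2(b), applied in orders $n$ and $|I|$, shows that each block is paratingent to $\mathcal K_I$ at its vertex. That paratingent cone is $\operatorname{cl}(\mathcal K_I-\mathcal K_I)$.

Conversely, direct sums of elements of the sets $\mathcal K_I-\mathcal K_I$ are paratingent, by scaling, and so are their limits. Theorem 2(b) then allows us to add any off-block entries satisfying (8). This proves the claim.

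If $u$ and $v$ are parallel, $\mathcal K_I$ is the subspace in the statement. Otherwise, a linear change of coordinates in the plane makes $u=(1,0)$ and $v=(0,-1)$. The cone becomes
$$
\mathcal K_m=\{(P,Q)\in S(m)^2:P\succeq0,\ Q\preceq0,\ PQ=0\},\qquad m=|I|.
$$
It remains to prove that $\mathcal C_m=\operatorname{cl}(\mathcal K_m-\mathcal K_m)$ consists of the pairs $(A,B)$ for which $AB$ has spectrum in $[0,\infty)$.

**Necessity.** Let $(A,B)=(P,Q)-(P',Q')$, with both pairs in $\mathcal K_m$. The range of $P$ is invariant under $AB$, which acts there as $P(-Q')$. Likewise $AB$ acts on the range of $P'$ as $P'(-Q)$. A product of two positive semidefinite matrices has nonnegative spectrum. The sum of these two ranges contains the range of $AB$, so $AB$ has spectrum in $[0,\infty)$. This property survives limits.

**Sufficiency.** Use induction on $m$, the cases $m\le1$ being immediate. Since $\mathcal K_m$ is a cone, $\mathcal C_m$ contains its paratingent cone at every point.

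Suppose that, in some orthonormal basis, the indices split into sets $\alpha,\beta,\delta$, where $\alpha$ and $\delta$ have at most one element each and are not both empty. Suppose also that
$$
B_{\alpha\alpha}=0,\quad B_{\alpha\beta}=0,\quad A_{\delta\delta}=0,\quad A_{\beta\delta}=0, \tag{9}
$$
and that $A_{\alpha\delta}$ and $B_{\alpha\delta}$ are positive if both sets are nonempty. Then $AB$ is block triangular with middle block $A_{\beta\beta}B_{\beta\beta}$. By induction, $(A_{\beta\beta},B_{\beta\beta})\in\mathcal C_{|\beta|}$.

Consider the point of $\mathcal K_m$ with joint eigenvalues $(a,0)$ on $\alpha$, zero on $\beta$ and $(0,-b)$ on $\delta$. Here $(a,b)=(A_{\alpha\delta},B_{\alpha\delta})$, or $(1,1)$ if one of the two sets is empty. The reduction to blocks shows that $(A,B)$ is paratingent at this point. Hence $(A,B)\in\mathcal C_m$.

If $B$ is singular, a null vector serves as $\alpha$, with $\delta$ empty. If $A$ is singular, a null vector serves as $\delta$, with $\alpha$ empty. Otherwise choose a real unit vector $\xi$ with $AB\xi=\mu\xi$ and $\mu>0$. If $\xi^TB\xi=0$, let $\xi$ serve as $\alpha$ and $B\xi/\|B\xi\|$ as $\delta$. Then (9) holds, with $B_{\alpha\delta}=\|B\xi\|$ and $A_{\alpha\delta}=\mu/\|B\xi\|$.

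Finally, suppose $\xi^TB\xi\ne0$. The subspaces $\mathbf R\xi$ and $(B\xi)^\perp$ are complementary and invariant under $AB$. Let the columns of $G$ be $\xi$ followed by a basis of $(B\xi)^\perp$. The substitution
$$(A,B)\mapsto(G^{-1}AG^{-T},\,G^TBG)$$
preserves $\mathcal K_m$, and hence $\mathcal C_m$. It makes both $B$ and $AB$ block diagonal, and therefore $A$ as well. The blocks have orders $1$ and $m-1$, so induction applies. □

Proposition 1(ii) now gives a semidefinite counterpart of Robinson's criterion for the nonnegative orthant [19]. It requires neither monotonicity nor symmetry of the Jacobian. For comparison, Sun [21] characterizes strong regularity for the optimality system of a semidefinite program at a local minimizer, and Gowda and Song [8] study unique solvability of linear problems.

**Corollary 2 (Semidefinite complementarity).** *Let $M:S(n)\to S(n)$ be $C^1$, and suppose $X\succeq0$, $M(X)\succeq0$ and $XM(X)=0$. Choose a basis with $X=\operatorname{Diag}x$ and $M(X)=\operatorname{Diag}s$. Put $\alpha=\{i:x_i>0\}$ and $\delta=\{i:s_i>0\}$, and let $\beta$ contain the remaining indices.*

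*Then $M+N_{S(n)_+}$ is strongly regular at $(X,0)$ if and only if $H=0$ is the only matrix which, with $G=M'(X)H$, satisfies*
$$
\begin{gathered}
G_{\alpha\alpha}=0,\quad G_{\alpha\beta}=0,\quad H_{\beta\delta}=0,\quad H_{\delta\delta}=0,\\
x_iG_{ij}+s_jH_{ij}=0\quad(i\in\alpha,\ j\in\delta),\\
H_{\beta\beta}G_{\beta\beta}\text{ has all its eigenvalues in }(-\infty,0].
\end{gathered}
$$

*Proof.* Apply Theorem 5 with $g$ the indicator of $\mathbf R_+$, $Y=-M(X)$ and $W=-G$, and use Proposition 1(ii). □

When $M$ is linear and $X=0$, homogeneity makes the Lipschitz inverse global. This gives the statement in the introduction.

## 8. Individual eigenvalues

The last example is nonconvex. The $k$th largest eigenvalue is $\lambda_k=\phi_k\circ\lambda$, where $\phi_k(x)$ is the $k$th largest coordinate of $x$.

By [11, Thm 9], a pair $(x,y)$ lies in $\Gamma=\operatorname{gph}\partial\phi_k$ exactly when the following three conditions hold:

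- $y\ge0$ and $\sum y_i=1$;
- $x$ takes a single value $\tau$ on the support $J$ of $y$;
- the sets $I_+=\{i:x_i>\tau\}$ and $I_0=\{i\notin J:x_i=\tau\}$ satisfy
$$
|I_+|\le k-1\le|I_+|+|I_0|. \tag{10}
$$

In this case $\tau=\phi_k(x)$. Write also $I_-=\{i:x_i<\tau\}$. The set $\Gamma$ is a finite union of polyhedra.

A *splitting* of $z=(x,y)\in\Gamma$ consists of two things. The first is a partition of the indices into sets $I_+,I_-,I_0,J$ satisfying (10). The second is a monomial $\mu_i(\varepsilon)=a_i\varepsilon^{e_i}$ for each $i\notin I_0$, where $e_i$ is a nonnegative integer, $a_i>0$ on $I_+\cup J$, and $a_i<0$ on $I_-$. I require that the points
$$
(\tau+\mu_i(\varepsilon),0)\ \ (i\in I_+\cup I_-),\qquad(\tau,\mu_i(\varepsilon))\ \ (i\in J),\qquad(\tau,0)\ \ (i\in I_0) \tag{11}
$$
tend to $z_i$ as $\varepsilon\downarrow0$.

**Theorem 6 (The $k$th eigenvalue).** *Let $Y\in\partial\lambda_k(X)$. Then $W\in\partial^2\lambda_k(X|Y)(H)$ if and only if there are a matrix $U\in O(n)^{X,Y}$, a splitting of $z$ and a real number $\rho$ such that $\tilde H=H^U$ and $\tilde W=W^U$ satisfy the following conditions.*

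(i) *$\tilde H_{JJ}=\rho I$ and $\tilde H_{JI_0}=0$.*

(ii) *$\operatorname{tr}\tilde W=0$, and $\tilde W_{ij}=0$ whenever $i\in I_+\cup I_-$ and $j\notin J$.*

(iii) *For $i\in J$ and $j\in I_+\cup I_-$,*
$$
\begin{cases}\tilde H_{ij}=0&\text{if }e_i<e_j,\\ a_i\tilde H_{ij}+a_j\tilde W_{ij}=0&\text{if }e_i=e_j,\\ \tilde W_{ij}=0&\text{if }e_i>e_j.\end{cases}
$$

(iv) *If $|I_+|<k-1$, then $\tilde W_{I_0I_0}\preceq0$. If $|I_+|+|I_0|>k-1$, then $\tilde W_{I_0I_0}\succeq0$ and $\tilde H_{I_0I_0}\succeq\rho I$.*

*Proof.* Apply Theorem 4. Along the curve $c(\varepsilon)$ of a flag, the four index sets are constant for small $\varepsilon>0$. The leading terms of $x_i(\varepsilon)-\tau(\varepsilon)$ on $I_+\cup I_-$, and of $y_i(\varepsilon)$ on $J$, define a splitting. Every splitting arises in this way: start from (11), and restore $\sum y_i=1$ by adjusting one coordinate that is positive at $\varepsilon=0$. This changes no leading term.

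The cone $\Gamma_v$ consists of the pairs $(\xi,\eta)$ such that, for some real $\kappa$:

- $\sum\eta_i=0$, with $\eta_i=0$ on $I_+\cup I_-$, and $\xi_i=\kappa$ on $J$;
- the point $(\xi_i-\kappa,\eta_i)$ lies in $\mathbf R_+(1,0)$ for some $k-1-|I_+|$ indices of $I_0$, and in $\mathbf R_+(-1,0)\cup\mathbf R_+(0,1)$ for the other indices of $I_0$.

Consequently $(w,-h)\in\Gamma_v^-$ exactly when:

- $\sum w_i=0$, with $w_i=0$ on $I_+\cup I_-$, and $h$ takes a single value $\rho$ on $J$;
- $w_i\le0$ on $I_0$ if $|I_+|<k-1$;
- $w_i\ge0$ and $h_i\ge\rho$ on $I_0$ if $|I_+|+|I_0|>k-1$.

Each class of $\sim$ lies in one of the four sets, and $I_0$, if nonempty, is a single class. In (6), the number $\rho$ equals $\operatorname{tr}\tilde H_{JJ}/|J|$, so it does not depend on $V$. Thus (6) is equivalent to condition (iv), the trace condition, and those equations in (i) and (ii) that concern entries with $i\sim j$.

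Now let $i\not\sim j$. The direction $\theta_{ij}$ is vertical when $i,j\in J\cup I_0$, and horizontal when $i,j\notin J$. In these cases (5) gives the rest of (i) and (ii). For $i\in J$ and $j\in I_+\cup I_-$, it is the limiting direction of $(-\mu_j(\varepsilon),\mu_i(\varepsilon))$, and (5) gives (iii). □

Subgradients of $\lambda_k$ at the zero matrix have rank at most $n-k+1$ [11, Cor. 9]. When this bound is attained, the formula collapses.

**Corollary 3.** *If $Y\in\partial\lambda_k(0)$ has rank $n-k+1$, then*
$$
\partial^2\lambda_k(0|Y)(H)=\{W:\operatorname{tr}W=0,\ \ \xi^TW\xi\le0\text{ for all }\xi\in\ker Y\}
$$
*when $HY$ is a multiple of $Y$. Otherwise the set is empty.*

*Proof.* In any splitting, (10) forces $J$ to be the support of $y$, $I_-$ to be empty, and $|I_+|+|I_0|=k-1$. Also $e_i=0<e_j$ for $i\in J$ and $j\in I_+$. So (i) and (iii) say that $HY=\rho Y$. Conditions (ii) and (iv) imply the stated conditions on $W$, and are equivalent to them when $I_+$ is empty. □
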